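# Nonreversible Langevin Samplers in High Dimension: A $d^{-2/5}$ Step Size Barrier for Metropolised Splitting with Dissipative Integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lie–Trotter sampler of Duncan, Pavliotis and Zygalakis alternates a step of the Metropolis-adjusted Langevin algorithm (MALA) with a numerical step along a flow that preserves the target. Their analysis, in fixed dimension, bounds the bias by the error of the flow integrator. We determine how far such a bound extends as the dimension $d$ grows, for integrators that dissipate at least a polynomially small fraction of the potential energy per step. Up to logarithms, the critical step size is $d^{-2/5}$. Below it, for smooth well-conditioned product targets and sufficiently accurate integrators, the bias is bounded by the one-step error divided by the step size, up to a constant and a negligible remainder. Above it, for every well-conditioned Gaussian target and every linear integrator of this kind, the invariant measure collapses onto the mode. In particular, this happens with the classical Runge–Kutta method at the optimal MALA scaling $d^{-1/3}$. For the standard Gaussian we locate the transition with its exact constant.

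## 1 Introduction

Suppose that expectations are required under a density $\pi\propto e^{-U}$ on $\mathbb R^d$, with $d$ large. For any skew-symmetric matrix $J$ and any $\beta>0$, the diffusion
$$dX_t=-\nabla U(X_t)\,dt-\beta J\nabla U(X_t)\,dt+\sqrt2\,dW_t \tag{1.1}$$
preserves $\pi$, and its time averages can have much smaller variance than those of the reversible dynamics [7]. Duncan, Pavliotis and Zygalakis [8] discretise it by the splitting
$$X_{n+1}\sim\Theta\big(\Phi(X_n),\cdot\big). \tag{1.2}$$
Here $\Phi$ is one step, of size $h$, of an integrator for $\dot x=-\beta J\nabla U(x)$, and $\Theta$ is a Metropolis kernel, which we take to be MALA with step size $h$.

Since $\Theta$ preserves $\pi$ exactly, the only source of bias is $\Phi$. On a torus of fixed dimension, [8, Theorem 5.1] shows that an integrator of order $r$ gives an invariant measure $\widehat\pi$ with bias $O(h^r)$, in the spirit of [1]. The experiments in [8] use a fourth order method and reach $d=4096$. It is therefore natural to ask for which step sizes an accurate integrator still gives an accurate sampler when $d$ is large.

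Two step sizes are known to matter for MALA itself. In stationarity the optimal scaling for smooth product targets is $h\asymp d^{-1/3}$ [17], and for Gaussians this is attained from warm starts, up to logarithms [5]. Out of stationarity the relevant scaling is $d^{-1/2}$ [6, 12]. For larger steps the chain sticks near the mode and its spectral gap becomes very small [13].

These results concern speed, and do not locate the invariant measure of (1.2). General perturbation bounds [9, 18, 19] rely on a global rate of convergence, which degenerates beyond $h\approx d^{-1/2}$, and they give no lower bounds. Langevin dynamics can be trapped by specially designed drift errors that are small in $L^p(\pi)$ [4]. The error considered here is instead the ordinary one of a standard integrator.

We show that the answer is a third exponent, $2/5$. The following heuristic for the standard Gaussian explains why.

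- If $|x|^2=(1-\delta)d$, MALA accepts with probability about $e^{-\delta h^2d/2}$. Once this is small enough, even a very slight dissipation in $\Phi$ carries the chain to the mode.
- A fluctuation of size $\delta\approx1/(h^2d)$ has probability about $e^{-1/(h^4d)}$, ignoring constants and logarithms in the exponent.
- Leaving the mode takes about $1/h$ accepted moves, and so has probability about $e^{-hd}$.

The two probabilities balance when $h^5d^2\approx1$.

Our contributions, all for dissipative integrators as defined in Section 2, are the following:

1. a bias bound with explicit dependence on the dimension, for smooth well-conditioned product targets and steps up to $d^{-2/5}/\log d$ (Theorem 3.1);
2. collapse of $\widehat\pi$ onto the mode, for well-conditioned Gaussian targets, linear integrators and steps between $d^{-2/5}\log d$ and $(\log d)^{-2}$ (Theorem 4.1);
3. the sharp threshold for the standard Gaussian, as a function of the step size and the integration error (Theorem 4.3).

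Section 2 fixes the assumptions. Section 3 states the upper bound and Section 4 the results for Gaussian targets. The proofs are collected in Section 5, and Section 6 discusses their scope. An expansion of the acceptance probability is deferred to the Appendix.

## 2 Properties of the splitting scheme

From a point $x$, MALA proposes $Y=x-h\nabla U(x)+\sqrt{2h}\,\xi$, where $\xi\sim\mathcal N(0,I)$. It accepts with probability $\alpha=e^{-\lambda(x,Y)_+}$, where
$$\lambda(x,y)=U(y)-U(x)-\tfrac12\langle y-x,\nabla U(x)+\nabla U(y)\rangle+\tfrac h4\big(|\nabla U(y)|^2-|\nabla U(x)|^2\big). \tag{2.1}$$
We write $a(x)=\mathbb E\alpha$ for the mean acceptance probability, and $Tf=(\Theta f)\circ\Phi$ for the transition operator of (1.2).

**Assumptions 2.1.**

1. In some orthonormal basis $U(x)=\sum_{i=1}^du_i(x_i)$, where $u_i\in C^4(\mathbb R)$ and
$$u_i(0)=u_i'(0)=0,\qquad 0<m\le u_i''\le1,\qquad |u_i'''|,\ |u_i''''|\le M .$$
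2. The measurable map $\Phi$ is *dissipative*: $U(\Phi(x))\le(1-\epsilon)U(x)$ for all $x$, with $\epsilon\in(0,1)$.

The first condition includes every centred Gaussian whose precision matrix satisfies $mI\le A\le I$. The map $\Phi$ need not respect the product structure.

Throughout, $U,\Phi,h$ and $\epsilon$ depend on $d$, and all statements are for $d$ sufficiently large. The constants $m$ and $M$ are fixed, as is an arbitrary $K\ge1$. The letters $c,C$ denote positive constants independent of $d$.

**Proposition 2.2.** *Let Assumptions 2.1 hold, with $h\to0$, $hd\to\infty$ and $\log(1/\epsilon)=o(hd)$. Then (1.2) is geometrically ergodic, with a unique invariant probability measure $\widehat\pi$. There is a constant $C_0\ge1$ such that $\mathcal K=\{U\le C_0d\}$ satisfies*
$$\int_{\mathcal K^c}(1+U)\,d\widehat\pi\le e^{-d}. \tag{2.2}$$

This proposition applies in each of the three theorems below.

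## 3 Asymptotic bias of the splitting scheme

Let $\Phi_\#\pi$ denote the image of $\pi$ under $\Phi$. We measure the one-step error by
$$\chi=\Big\|\frac{d\Phi_\#\pi}{d\pi}-1\Big\|_{L^2(\pi)} .$$

**Theorem 3.1.** *Let Assumptions 2.1 hold with $\epsilon\ge d^{-K}$. Suppose that $\Phi_\#\pi\le e^{\zeta}\pi$ with $\zeta=o(h)$, and that*
$$d^{-1}\log^2d\le h\le d^{-2/5}/\log d .$$
*Then*
$$\|\widehat\pi-\pi\|_{TV}\le C\,\frac{\chi}{h}+e^{-\sqrt d}.$$

This is the bound one would expect if MALA had a spectral gap of order $h$. In the upper part of the range it has no such gap: for Gaussian targets, (5.4) below shows that the gap is at most $Ce^{-ch^2d}$.

**Remark 3.2.** The hypotheses on $\Phi$ can be met for every target in Assumptions 2.1. Let $\beta$ be fixed and let the singular values of $J$ lie in $[1/d,2]$. Take $k$ implicit Euler substeps $x\mapsto x'$, defined by $x=x'+\tau J\nabla U(x')$ with $\tau=\beta h/k$. Strong convexity gives $U(x)\ge(1+m^2\tau^2d^{-2})U(x')$. Since $\operatorname{tr}(J\nabla^2U)=0$, we also have $\log|\det(I+\tau J\nabla^2U)|\le2\tau^2d$. Thus $\zeta=2\beta^2h^2d/k$ is admissible, and any polynomially large $k\gg hd$ will do.

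## 4 Gaussian target distributions

### 4.1 Collapse of the invariant measure

The exponent $2/5$ in Theorem 3.1 cannot be improved.

**Theorem 4.1.** *Let $U(x)=\frac12x^\top Ax$ with $mI\le A\le I$. Let $\Phi$ be linear and dissipative, with $\epsilon\ge d^{-K}$. If*
$$d^{-2/5}\log d\le h\le(\log d)^{-2},$$
*then*
$$\widehat\pi(|x|^2)\le e^{-ch^2d}.$$

For comparison, $\pi(|x|^2)\ge d$. The theorem also implies $\|\widehat\pi-\pi\|_{TV}\to1$. Since $K$ is arbitrary, neither a higher fixed order nor polynomially many substeps can prevent the collapse, as long as the dissipation remains polynomial.

**Corollary 4.2.** *Let $\pi$ be as in Theorem 4.1. Let $J$ be skew-symmetric with singular values in $[1/d,2]$, let $d^{-K}\le\beta\le K$, and let $\Phi$ be the classical fourth order Runge–Kutta method. Then*
$$\begin{aligned}
\|\widehat\pi-\pi\|_{TV}&\le C\beta^6h^5\sqrt d+e^{-\sqrt d}&&\text{if } d^{-1}\log^2d\le h\le d^{-2/5}/\log d,\\
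\widehat\pi(|x|^2)&\le e^{-ch^2d}&&\text{if } d^{-2/5}\log d\le h\le(\log d)^{-2}.
\end{aligned}$$

*Proof.* In the coordinates $z=A^{1/2}x$, the map $\Phi$ is the degree four Taylor polynomial of the exponential, evaluated at the skew-symmetric matrix $-\beta hA^{1/2}JA^{1/2}$. Its squared singular values are $1-\epsilon_i$, where
$$\epsilon_i=\frac{y_i^6}{72}-\frac{y_i^8}{576},\qquad \frac{m\beta h}{d}\le y_i\le2\beta h .$$
So $\min_i\epsilon_i$ is at least a fixed negative power of $d$. In the first range of $h$ we may take $\zeta=-\frac12\sum_i\log(1-\epsilon_i)\le Ch^6d=o(h)$, and
$$\chi^2=\prod_i(1-\epsilon_i^2)^{-1/2}-1\le C(\beta h)^{12}d .$$
Now apply Theorems 3.1 and 4.1. ∎

For even $d$, the corollary covers the permuted tridiagonal matrices $J$ of [8, Section 7]. Their singular values are $2|\cos(j\pi/(d+1))|$, $1\le j\le d$.

### 4.2 The sharp threshold

**Theorem 4.3.** *Let $\pi=\mathcal N(0,I)$, let $|\Phi(x)|^2=(1-\epsilon)|x|^2$, and let $d^{-1/2+b}\le h\le d^{-b}$ for a fixed $b>0$. Put*
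$$\Lambda=\log(h^3d^2)+\tfrac12h^{5/2}d ,$$
*and suppose that $\log(1/\epsilon)/\Lambda\to\ell\in(0,\infty)$.*

*(a) If $\ell<1$, then $\widehat\pi(|x|^2)\le e^{-ch^2d}$.*

*(b) If $\ell>1$, then $|x|^2/d\to1$ in $L^1(\widehat\pi)$.*

At $h=d^{-1/3}$ the critical error is therefore $\epsilon=\exp\big(-(\frac12+o(1))d^{1/6}\big)$.

### 4.3 Example

Take $\pi=\mathcal N(0,I)$, an orthogonal skew-symmetric $J$, a fixed $\beta>0$ and the fourth order Runge–Kutta method. This is a high-dimensional version of the example in [8, Section 6.3]. Let
$$h=\Big(\frac{\tau\log d}{d}\Big)^{2/5},\qquad\tau>0\text{ fixed}.$$
Then $\epsilon\sim(\beta h)^6/72$, so that $\ell=24/(8+5\tau)$. Theorem 4.3 gives
$$\lim_{d\to\infty}\frac{\widehat\pi(|x|^2)}{\pi(|x|^2)}=\begin{cases}1,&\tau<16/5,\\ 0,&\tau>16/5.\end{cases}$$

**The role of the Metropolis step.** If the reversible part is solved exactly, or by the unadjusted Euler method, the same ratio equals respectively
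$$\frac{1-e^{-2h}}{1-(1-\epsilon)e^{-2h}}\qquad\text{or}\qquad\frac{2h}{1-(1-\epsilon)(1-h)^2}.$$
Both tend to one whenever $h\to0$ and $\epsilon=o(h)$, whatever the dimension. The collapse is thus caused by the accept–reject step.

**Finite times.** In the setting of Theorem 4.3, a proposal that raises $|x|^2$ by $t>0$ is accepted with probability $e^{-ht/4}$. Since $te^{-ht/4}\le4/(eh)$,
$$\mathbb E|X_n|^2\le(1-\epsilon)^n\,\mathbb E|X_0|^2+\frac4{eh\epsilon}.$$
If $\epsilon\gg1/(hd)$, the loss of variance is therefore visible within $O(1/\epsilon)$ steps, even when $X_0\sim\pi$. For smaller $\epsilon$ our proofs pass through a rare event, and a chain started from $\pi$ may look correct for a long time.

## 5 Proofs of the main results

Each proof compares the cost of entering a region with the cost of leaving it, as in Freidlin–Wentzell theory [11]. By the *cost* of an event we mean minus the logarithm of its probability.

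### 5.1 Ergodicity of the splitting scheme

*Proof of Proposition 2.2.* Since $\nabla^2U\le I$, for small $h$ we have
$$U(Y)-U(x)\le-h\big(1-\tfrac h2\big)|\nabla U(x)|^2+\sqrt{2h}\,(1-h)\langle\nabla U(x),\xi\rangle+h|\xi|^2\le|\xi|^2 . \tag{5.1}$$
A Gaussian integration of the middle expression, together with $|\nabla U|^2\ge2mU$, gives
$$\mathbb Ee^{\theta(U(Y)-U(x))}\le e^{\theta h(2d-mU(x))},\qquad0\le\theta\le\tfrac14 . \tag{5.2}$$
Let $V=e^{U/4}$ and $\psi(u)=e^{u/4}(1+e^{h(2d-mu)/4})$. Then $\Theta V\le\psi(U)$. As $\psi$ is increasing, $TV\le\psi((1-\epsilon)U)$.

We may assume $\epsilon\le\frac12$, and by hypothesis $e^{-hd}\le\epsilon$. Where $U\ge12d/m$ we obtain
$$TV\le e^{-3\epsilon d}(1+e^{-hd})V\le(1-\epsilon)V,$$
and elsewhere $TV\le e^{Cd}$.

The sublevel sets of $V$ are compact and are mapped into themselves by $\Phi$. They satisfy a one-step minorisation, because the accepted part of $\Theta$ has a positive continuous density. The drift and minorisation theorem [15, Chapter 15] now gives geometric ergodicity and $\widehat\pi(V)\le e^{Cd}/\epsilon\le e^{C'd}$. This implies (2.2) for $C_0$ large enough. ∎

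### 5.2 Asymptotic bias below the threshold

The next lemma is proved in the Appendix.

**Lemma 5.1.** *Let Assumption 2.1(1) hold and let $h^3d\to0$. Then*
$$\mathbb E\lambda(x,Y)_+\le C\big(1+h^2(d+|x|^2)\big),\qquad s:=\pi\big(a<\tfrac34\big)\le C\exp\Big(-c\min\Big\{\frac1{h^4d},\frac1{h^2}\Big\}\Big).$$

We deduce a weak Poincaré inequality, in the sense of [2], by the conductance argument of [10, 14].

**Lemma 5.2.** *Under the same hypotheses, if $0\le g\le G$ then*
$$\operatorname{Var}_\pi(\Theta g)\le(1-ch)\operatorname{Var}_\pi(g)+sG^2 .$$

*Proof.* We use the following consequence of Gaussian isoperimetry for strongly log-concave measures [3]. If $E_0$ and $E_1$ are at distance at least $t$, with $t\le1$, then
$$\pi\big((E_0\cup E_1)^c\big)\ge ct\min\{\pi(E_0),\pi(E_1)\}.$$

Let $\mathcal G=\{a\ge\frac34\}$. The map $x\mapsto x-h\nabla U(x)$ is 1-Lipschitz. By Pinsker's inequality, the proposals from two points within distance $\sqrt h/2$ differ by at most $\frac14$ in total variation. If both points lie in $\mathcal G$, their MALA kernels differ by at most $\frac34$.

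For a Borel set $E$, put $\mathcal F(E)=\int\Theta(x,E)\Theta(x,E^c)\,\pi(dx)$ and
$$E_0=\{x\in\mathcal G:\Theta(x,E)<\tfrac18\},\qquad E_1=\{x\in\mathcal G:\Theta(x,E)>\tfrac78\}.$$
These sets are at distance at least $\sqrt h/2$, and the remaining set $E_2$ has $\pi(E_2)\le s+10\mathcal F(E)$. By invariance,
$$\pi(E)=\int\Theta(x,E)\,\pi(dx)\le\pi(E_1)+\pi(E_2)+\tfrac87\mathcal F(E).$$
The same holds for $E^c$, with $E_0$ in place of $E_1$. Hence
$$\min\{\pi(E),\pi(E^c)\}\le Ch^{-1/2}\big(\mathcal F(E)+s\big).$$

Draw $x\sim\pi$, and then $X,X'$ independently from $\Theta(x,\cdot)$. Then $\mathcal F(E)=\frac12\mathbb E|1_E(X)-1_E(X')|$, and
$$\mathcal D(g):=\tfrac12\mathbb E\big(g(X)-g(X')\big)^2=\operatorname{Var}_\pi(g)-\operatorname{Var}_\pi(\Theta g).$$
Let $\phi$ be the positive or negative part of $g$ minus a median of $g$. Apply the inequality for sets to $\{\phi^2>t\}$, integrate over $0<t<G^2$, and use Cauchy–Schwarz. This gives
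$$\pi(\phi^2)\le Ch^{-1/2}\Big(\sqrt{2\mathcal D(\phi)\,\pi(\phi^2)}+sG^2\Big).$$
Since $\mathcal D(\phi)\le\mathcal D(g)$, the two choices of $\phi$ together give $ch\operatorname{Var}_\pi(g)\le\mathcal D(g)+sG^2$. ∎

*Proof of Theorem 3.1.* Write $|\mu|$ for the mass of a measure $\mu$, and put $L=(hd+h^{-1})\log^2d$. The upper bound on $h$ gives $h^5d^2\le(\log d)^{-5}$. Hence $L=o(\min\{h^{-4}d^{-1},h^{-2}\})$, and Lemma 5.1 yields $s\le e^{-20L}$.

**Step 1.** Let $n=1+\lceil\log d/(mh)\rceil$. We show that for every probability measure $\nu$ on $\mathcal K$ there is a measure $\mu'$ with
$$\mu'\le\nu T^n,\qquad\mu'\le\pi,\qquad|\mu'|\ge\tfrac12e^{-L}.$$

Let $\widetilde X_k$ be the scheme started from $\nu$ in which every proposal is accepted, and let $\rho_k$ be its law. By (5.1), $\mathbb EU(Y)\le(1-mh)U(x)+hd$. Hence $\mathbb EU(\widetilde X_k)\le Cd$ for all $k$. Since $\rho_1$ is a mixture of Gaussians with covariance $2hI$, we also have $\mathrm{KL}(\rho_1|\pi)\le Cd\log d$.

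We use [20, Lemma 3]. It states that if $\pi$ satisfies a logarithmic Sobolev inequality with constant $m$, $\nabla U$ is 1-Lipschitz and $h\le m/4$, then one unadjusted Langevin step takes a law $\rho$ to a law $\rho'$ with
$$\mathrm{KL}(\rho'|\pi)\le e^{-mh}\mathrm{KL}(\rho|\pi)+6h^2d .$$
Its hypotheses hold here by strong convexity. For the other half of the step,
$$\mathrm{KL}(\Phi_\#\rho|\pi)\le\mathrm{KL}(\Phi_\#\rho|\Phi_\#\pi)+\zeta\le\mathrm{KL}(\rho|\pi)+\zeta .$$
Iterating gives $\mathrm{KL}(\rho_n|\pi)\le Chd$. The positive part of $\log\frac{d\rho_n}{d\pi}(\widetilde X_n)$ therefore has mean at most $Chd+1=o(L)$.

By Lemma 5.1, the sum $\Sigma=\sum_{k<n}\lambda(\Phi(\widetilde X_k),\widetilde X_{k+1})_+$ has mean at most $Cn(1+h^2d)=o(L)$. So the event
$$\Omega=\Big\{\Sigma\le L,\ \frac{d\rho_n}{d\pi}(\widetilde X_n)\le e^L\Big\}$$
has probability at least $\frac12$. The true chain accepts all $n$ proposals with probability $e^{-\Sigma}$. We may therefore take $\mu'=e^{-L}\,\mathbb P(\widetilde X_n\in\cdot\,,\Omega)$.

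**Step 2.** Let $\mu\le e^{3L}\pi$ with $|\mu|\le1$. Let $g_k$ be the density of $\mu T^k$ with respect to $\pi$, and put $e_k=\|g_k-|\mu|\|_{L^2(\pi)}$.

By reversibility $g_{k+1}=\Theta\mathcal Pg_k$, where $\mathcal Pg$ is the density of $\Phi_\#(g\pi)$. The operator $\mathcal P$ has norm at most $1$ on $L^1(\pi)$ and at most $e^\zeta$ on $L^\infty(\pi)$. By interpolation its norm on $L^2(\pi)$ is at most $e^\zeta$. Lemma 5.2 gives
$$e_{k+1}\le(1-ch)(e^\zeta e_k+\chi)+\sqrt s\,e^{3L+(k+1)\zeta}.$$
Take $N=\lceil C_1L/h\rceil\ge n$, with $C_1$ a large constant. Since $\zeta=o(h)$, we have $N\zeta=o(L)$, and so
$$e_k\le C\chi/h+e^{-L},\qquad N\le k\le2N .$$
Moreover $\chi^2\le e^\zeta-1\le1$, so $\|g_k\|_{L^2(\pi)}\le C/h$ for these $k$.

**Step 3.** Write $\widehat\pi=\mu+\nu$, where $\mu=\widehat\pi\wedge e^{3L}\pi$. Step 1, applied to the restriction of $\nu$ to $\mathcal K$, gives $\mu'\le\nu T^n$ with $\mu'\le\pi$ and $|\mu'|\ge\frac12e^{-L}\nu(\mathcal K)$. By invariance,
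$$\widehat\pi\ge\mu T^{N+n}+\mu'T^N=:g\pi ,$$
and $\|g\|_{L^2(\pi)}\le C/h$ by Step 2.

The definition of $\mu$ now forces $\mu\ge(g\wedge e^{3L})\pi$. Comparing masses,
$$|\mu|\ge|\mu|+|\mu'|-e^{-3L}\pi(g^2).$$
Thus $\nu(\mathcal K)\le Ch^{-2}e^{-2L}$, and (2.2) gives $|\nu|\le e^{-L}+e^{-d}$. Finally $\widehat\pi=\mu T^N+\nu T^N$, so Step 2 gives
$$\|\widehat\pi-\pi\|_{TV}\le C\chi/h+e^{-L}+2|\nu| .$$
The theorem follows because $L\ge\sqrt d\log^2d$. ∎

### 5.3 Collapse above the threshold

**Lemma 5.3.** *Let $H:\mathbb R^d\to[0,1]$ satisfy $TH\le H+\eta$, and let $F\subset\{H=1\}$. Suppose that from every point of $F$ the chain visits $\{H\le\frac12\}$ within $N$ steps with probability at least $p$. Then $\widehat\pi(F)\le8N^2\eta/p$.*

*Proof.* Start the chain from $\widehat\pi$. Since $\widehat\pi(TH-H)=0$,
$$\mathbb E\big(H(X_1)-H(X_0)\big)^2=2\widehat\pi\big(H(H-TH)\big)=2\widehat\pi\big((1-H)(TH-H)\big)\le2\eta .$$
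Along a path from $F$ to $\{H\le\frac12\}$ of length at most $N$, the squared increments of $H$ sum to at least $1/(4N)$. The claim follows from Markov's inequality. ∎

**Lemma 5.4.** *Let Assumptions 2.1 hold with $h\to0$ and $\log(d/\epsilon)=o(h^2d)$. Suppose that there are a constant $c_1>0$ and numbers $\theta\in[c_1h,h]$ and $\bar u$ such that:*

*(i) $\mathbb E\big[\alpha\,(1+e^{\theta(U(Y)-U(x))})\big]\le e^{-c_1h^2d}$ whenever $U(x)\le\bar u$;*

*(ii) from every point of $\mathcal K$, the chain visits $\{U\le1\}$ within $e^{o(hd)}$ steps, at cost at most $\theta\bar u-c_1hd$.*

*Then $\widehat\pi(|x|^2)\le e^{-ch^2d}$.*

*Proof.* Let $\omega=e^{-c_1h^2d}$ and $V=e^{\theta U}$. On $\{U\le\bar u\}$, condition (i) gives $TV\le(1+\omega)e^{-\theta\epsilon U}V$. Since $\omega\le\theta\epsilon$, this is at most $V$ where $U\ge1$. It is at most $V+1$ where $U<1$.

Hence $H=\min\{1,e^{-\theta\bar u}V\}$ satisfies $TH\le H+e^{-\theta\bar u}$ everywhere. Condition (ii) implies $\theta\bar u\ge c_1hd$, so $H\le\frac12$ on $\{U\le1\}$. Lemma 5.3 and (2.2) give $\widehat\pi(U>\bar u)\le e^{-chd}$.

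By (5.1) and Cauchy–Schwarz, $TU\le(1-\epsilon)U+2d\sqrt{a\circ\Phi}$. Integrating against $\widehat\pi$, we obtain
$$\epsilon\,\widehat\pi(U)\le2d\big(\sqrt\omega+e^{-chd}\big).$$
The claim follows because $|x|^2\le2U/m$. ∎

We also need an elementary integral. If $z\in\mathbb R$, $z'=(1-t)z+\sqrt{2t}\,\xi$ and $1+4t\theta>0$, then
$$\log\mathbb Ee^{-\theta(z'^2-z^2)}=-\tfrac12\log(1+4t\theta)+\theta z^2\,\frac{2t-t^2+4t\theta}{1+4t\theta}. \tag{5.3}$$

*Proof of Theorem 4.1.* We work in the coordinates $z=A^{1/2}x$. Then $U=|z|^2/2$, and $\Phi$ is a matrix $B$ with $\|B\|^2\le1-\epsilon$. The proposal and the exponent (2.1) become
$$z'=(I-hA)z+\sqrt{2h}\,A^{1/2}\xi,\qquad\lambda=\tfrac h4\big(z'^\top Az'-z^\top Az\big).$$
Put $\Gamma=\operatorname{tr}A^2\in[m^2d,d]$. Apply (5.3) in each eigendirection, with $t$ the eigenvalue of $hA$ and $\theta=t/4$. This gives
$$a(z)\le\mathbb Ee^{-\lambda}\le\exp\Big(-\frac{h^2}2\big(\Gamma-|Az|^2\big)+\frac{h^4d}4\Big). \tag{5.4}$$

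We use Lemma 5.4 with $\bar u=m^2d/4$ and $\theta=m^2h/40$. On $\{U\le\bar u\}$, (5.4) gives $a\le e^{-m^2h^2d/5}$, while (5.2) gives $\mathbb Ee^{2\theta(U(Y)-U(x))}\le e^{m^2h^2d/10}$. Condition (i) follows by Cauchy–Schwarz. It remains to reach $\{U\le1\}$ from any $z\in\mathcal K$, in polynomially many steps, at cost $o(hd)$.

**Step 1: frozen states.** Set
$$\delta=\frac{\sqrt h}{\log d},\qquad n=\Big\lceil\frac{\log d}{mh}\Big\rceil,\qquad N=\lceil d^{K+2}\rceil .$$
The restrictions on $h$ give $h\le\delta$ and $h^2\delta d\ge(\log d)^{3/2}$. Call $w$ *frozen* if $|Aw|^2\le(1-\delta)\Gamma$. By (5.4), $a(w)\le1/N$ at every frozen point.

**Step 2: cooling on every schedule.** Let $\xi_0,\dots,\xi_{N-1}$ be independent standard Gaussian vectors. For each deterministic set $\mathcal I\subset\{0,\dots,N-1\}$, define $Z^{\mathcal I}_0=z$, $W^{\mathcal I}_k=BZ^{\mathcal I}_k$ and
$$Z^{\mathcal I}_{k+1}=\begin{cases}\big(I-(1+8\delta)hA\big)W^{\mathcal I}_k+\sqrt{2h}\,A^{1/2}\xi_k,&k\in\mathcal I,\\ W^{\mathcal I}_k,&k\notin\mathcal I.\end{cases} \tag{5.5}$$
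These vectors are Gaussian. By induction their covariances are at most $(1+4\delta)^{-1}I$, because $\|B\|\le1$ and
$$\big(1-(1+8\delta)t\big)^2+2t(1+4\delta)\le1\qquad\text{for }0\le t\le\delta .$$
The mean of $W^{\mathcal I}_k$ has norm at most $(1-mh)^j|z|$, where $j=|\mathcal I\cap[0,k)|$. This is at most $1$ when $j=n$.

We have $\sqrt{1-\delta}-(1+4\delta)^{-1/2}\ge\delta$. Gaussian concentration therefore shows that, outside an event of probability $e^{-c\delta^2d}$,
$$|W^{\mathcal I}_k|^2\le C_2d,\qquad\text{and }W^{\mathcal I}_k\text{ is frozen if }j=n, \tag{5.6}$$
for a constant $C_2$. There are at most $(N+1)^{n+1}=e^{O(h^{-1}\log^2d)}$ pairs $(\mathcal I,k)$ with $|\mathcal I|\le n$. Since $h^{-1}\log^2d=o(\delta^2d)$, property (5.6) holds for all these pairs simultaneously with probability at least $\frac34$.

**Step 3: change of measure.** We now choose the schedule adaptively, and call the resulting process $(Z_k,W_k)$. Step $k$ is *active* if $W_k$ is not frozen, $|W_k|^2\le C_2d$, and fewer than $n$ earlier steps were active. Active steps use the first line of (5.5), and the others use the second. On the event of Step 2, every $|W_k|^2$ is at most $C_2d$ and every inactive step occurs at a frozen point.

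At an active step, let $\widetilde q$ be the density of the update (5.5), and let $q$ be the density of the MALA proposal. Put
$$c_k=\lambda(W_k,Z_{k+1})_++\Big(\log\frac{\widetilde q}{q}(W_k,Z_{k+1})\Big)_+ .$$
Conditionally on the past, the two terms behave as follows.

- The logarithm equals $\langle v,\xi_k\rangle+|v|^2/2$ for a vector $v$ with $|v|^2=32h\delta^2\,W_k^\top AW_k\le Ch\delta^2d$.
- The variable $\lambda$ has variance at most $Ch^3d$. Because $W_k$ is not frozen, its mean is at most $\frac{h^2}2(\Gamma-|AW_k|^2)+Ch^3d\le Ch^2\delta d$.

As $h\le\delta$ and $h\delta^2d\ge1$, the conditional mean of $c_k$ is at most $Ch\delta^2d$. By Markov's inequality, with probability at least $\frac34$,
$$\sum_{k\text{ active}}c_k\le Cnh\delta^2d\le Chd/\log d .$$

Let $\mathcal E$ be the set of paths of $Z$ that satisfy this bound, have all $|W_k|^2\le C_2d$, and are frozen at every inactive step. It has probability at least $\frac12$. Along such a path, the transition kernel of (1.2) dominates that of $Z$ multiplied by $e^{-c_k}$ at active steps, and by $1-1/N$ at the others. The true chain therefore follows a path in $\mathcal E$ with probability at least $\frac18e^{-Chd/\log d}$.

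Every path in $\mathcal E$ contains at least $(N-n)/(n+1)\ge d^{K+1}$ consecutive inactive steps. During these steps $|Z|^2$ falls from at most $C_2d$ to at most $C_2d\,e^{1-d}\le1$. This proves (ii). ∎

### 5.4 The sharp threshold

*Proof of Theorem 4.3.* For a proposal from $x$, write
$$S=|x|^2,\qquad D=d-S,\qquad\Delta=|Y|^2-S .$$
Then $\lambda=h\Delta/4$. Taking the first coordinate axis along $x$, we have
$$\Delta=2hD+h^2S+\sigma\xi_1+2h(|\xi|^2-d),\qquad\sigma=(1-h)\sqrt{8hS}. \tag{5.7}$$
By (5.3),
$$a\le\mathbb Ee^{-\lambda}\le e^{-\kappa D},\qquad\kappa=\frac{h^2}{2(1+h^2)} . \tag{5.8}$$
Note that $h^2d\ge d^{2b}$, $\Lambda\to\infty$ and $\log(d/\epsilon)=o(h^2d)$.

**Part (a).** Fix $\ell<\varrho<\varrho_1<1$. We use Lemma 5.4 with $\theta=\varrho_1h/2$ and $\bar u=\varrho_1d/2$. Since $\alpha e^{\theta\Delta/2}\le e^{-(1-\varrho_1)\lambda}$, condition (i) follows from (5.8) and Jensen's inequality.

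As $\theta\bar u=\varrho_1^2hd/4$, it suffices to reach $\{S\le1\}$ from $\mathcal K$ at cost at most $(\varrho^2+o(1))hd/4$. We impose one requirement at each step, and bound the sum of the conditional costs along every path that meets the requirements. Put
$$\bar D=\varrho\sqrt h\,d,\qquad r=\sqrt h\,d/\log d .$$
In this part $D$ is evaluated just after applying $\Phi$, which can only increase it.

*First stage.* As long as $D<\bar D$, require
$$\sum_{i\ge2}\xi_i^2\le d,\qquad-t-1\le\xi_1\le-t,\qquad\text{where }t=\frac{4h(D_++r)}{\sigma} .$$
Here $(1-o(1))d\le S\le2C_0d$, so $t\to\infty$ and $t=O(h\sqrt d)$. Hence $h^2S+2h(t+1)^2=o(hr)$, and (5.7) gives
$$\Delta\le-2h(|D|+r).$$
The proposal is therefore accepted, and the chain stays in $\mathcal K$. The cost of the requirement is at most $(t+1)^2/2+C\le(1+o(1))\,h(D_++r)^2/d$.

There are $O(h^{-1}\log d)$ steps with $D<0$, and together they cost $O(hd/\log d)$. Once $D\ge0$, the quantity $D+r$ grows by a factor of at least $1+2h$ per step. The remaining $O(h^{-1}\log d)$ steps thus cost at most
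$$(1+o(1))\,\frac hd\,\frac{(\bar D+r)^2}{1-(1+2h)^{-2}}=(\varrho^2+o(1))\frac{hd}4 .$$

*Second stage.* Once $D\ge\bar D$, require rejections at the steps numbered $k=0,\dots,N_1$, where $N_1=\lceil\epsilon^{-1}\log d\rceil$. After these, $S\le1$. At step $k$ we have $D\ge\min\{\bar D+k\epsilon d/2,\ d/2\}$.

The function $\varphi(u)=-\log(1-e^{-u})$ is decreasing, and $\int_u^\infty\varphi=\sum_{j\ge1}j^{-2}e^{-ju}\le2e^{-u}$. By (5.8), the rejections cost at most
$$\varphi(\kappa\bar D)+(N_1+1)\,\varphi(\kappa d/2)+\frac{4e^{-\kappa\bar D}}{\kappa\epsilon d}.$$
The first two terms are $O(\log d)$. Since $\log(h^3d^2)+\kappa\bar D\ge(\varrho-o(1))\Lambda$, the last is at most
$$Chd\,\frac{e^{-\kappa\bar D}}{\epsilon h^3d^2}\le Chd\,e^{(\ell-\varrho+o(1))\Lambda}=o(hd).$$
The two stages take $e^{o(hd)}$ steps. This proves (a).

**Part (b).** Fix $1<\varrho<\ell$ and $1<\varrho_1<\varrho^2$. Define
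$$\bar D=\varrho\sqrt h\,d+h^{-2},\qquad\nu=\frac{\varrho_1hd}{4\bar D^2},\qquad\widetilde H=e^{\nu(D^2-\bar D^2)},\qquad H=\min\{1,\widetilde H\}.$$
Then $\bar D=o(d)$ and $4\nu d\le\varrho_1/\varrho^2<1$. Since $\epsilon\le(h^3d^2)^{-1}$, we also have
$$\epsilon d+h^2d+\sqrt{hd}=o(h\bar D). \tag{5.9}$$
We claim that
$$TH\le H+e^{-(\varrho_1-o(1))hd/4}. \tag{5.10}$$

It is enough to consider points $x$ with $|D(x)|<\bar D$. The map $\Phi$ changes $D$ by at most $2\epsilon d$. Using $\bar D\ge h^{-2}$, we obtain
$$\widetilde H(\Phi(x))\le e^{\iota}H(x),\qquad\iota=C\epsilon h^3d^2 .$$
For the rest of the proof of (5.10), the quantities $D,S,\Delta,a$ and $\widetilde H$ refer to the point $\Phi(x)$. By Jensen's inequality, (5.7) and (5.9),
$$a\ge e^{-h\,\mathbb E\Delta_+/4}\ge e^{-(1+o(1))h^2\bar D/2}\ge c\,e^{-(\varrho+o(1))h^{5/2}d/2}.$$
Consequently $\iota/a\le Ce^{-(\ell-\varrho-o(1))\Lambda}\to0$, and $\log(1/a)=o(h^2d/\log^2d)$.

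Put $r=\bar D/\log d$. By (5.7), we have $|\Delta|\le Chd\log d=o(r)$ outside an event of probability $e^{-hd\log d}$. If $|D|\le r$, it follows that
$$TH(x)\le e^{\nu(4r^2-\bar D^2)}+e^{-hd\log d},$$
which gives (5.10).

Suppose instead that $|D|>r$. Outside the same event,
$$H(Y)\le\widetilde H\,e^{\nu(\Delta^2-2D\Delta)}\le\widetilde H\,\big(e^{-\theta_+\Delta}+e^{-\theta_-\Delta}\big)$$
for two deterministic numbers $\theta_\pm=(1+o(1))\,2\nu D$. For $\theta=\theta_\pm$, formula (5.3) gives
$$\begin{aligned}
\log\mathbb Ee^{-\theta\Delta}&=-2h\theta D+4h\theta^2S+O(h^2|\theta|d)\\
&=-2h\theta D\,\big(1-4\nu d+o(1)\big)\le-\frac{ch^2d}{\log^2d}.
\end{aligned}$$
Both expectations are therefore $o(a)$. The exceptional event contributes $e^{-hd\log d}=o(a\widetilde H)$. Thus $\mathbb EH(Y)\le\frac12a\widetilde H$, and
$$TH(x)\le(1-a)\widetilde H+\mathbb EH(Y)\le(1-a/2)\,e^\iota H(x)\le H(x).$$
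This proves (5.10).

Now start from a point of $\mathcal K$ with $|D|\ge\bar D$. As long as $|D|>\bar D/2$, require that $\Delta$ lie within two standard deviations of its mean and that the proposal be accepted. By (5.7) and (5.9), we then have $\Delta=(2+o(1))hD$, and a full step multiplies $D$ by $1-(2+o(1))h$.

The chain thus reaches $\{H\le\frac12\}$ in $O(h^{-1}\log d)$ steps, with $\sum\Delta_+\le(1+o(1))d$. The cost is at most
$$O(h^{-1}\log d)+(1+o(1))\frac{hd}4=(1+o(1))\frac{hd}4 .$$
Since $\varrho_1>1$, Lemma 5.3 gives $\widehat\pi(\mathcal K\cap\{|D|\ge\bar D\})\le e^{-chd}$. Together with (2.2), this yields $\widehat\pi(|D|)\le\bar D+o(1)=o(d)$. ∎

## 6 Discussion

For dissipative integrators, the accuracy of the flow controls the bias of the Metropolised splitting up to $h\approx d^{-2/5}$, and in general no further. This is beyond the step size at which MALA loses its spectral gap, but short of the one at which it is usually tuned. There is no conflict with [8, Theorem 5.1], where $d$ is fixed and $h\to0$. Our theorems concern the invariant measure, and we make no claim about the finite runs reported there.

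The collapse is proved for Gaussian targets and relies on dissipation. It does not occur if $\Phi$ preserves $\pi$ exactly, as the implicit midpoint rule does for Gaussians, or if the flow is itself Metropolised on a lifted space [16]. We have not determined what happens for integrators that add energy, or whether Runge–Kutta methods cause collapse for non-Gaussian targets. The second question would require control of a nonlinear numerical flow over very long times.

## Appendix A. Expansion of the acceptance probability

*Proof of Lemma 5.1.* By Assumption 2.1(1), $\lambda=\sum_i\lambda_i$, where the terms are independent given $x$. Fix a coordinate, and write $u,x,y,\xi$ for its components. Put $p=-hu'(x)$ and $w=\sqrt{2h}\,\xi$, so that $y=x+p+w$ and $|p|\le h|x|$. Then
$$\lambda_i=R(p+w)+\tfrac h4\big(u'(y)^2-u'(x)^2\big),$$
where
$$R(v)=u(x+v)-u(x)-\tfrac v2\big(u'(x)+u'(x+v)\big).$$

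We have $R'(v)=\frac12\big(u'(x+v)-u'(x)-vu''(x+v)\big)$, so $|R'(v)|\le C\min\{|v|,v^2\}$. In particular, $|R'|\le C(w^2+|p|)$ between $w$ and $w+p$. Taylor's theorem gives $R(w)=-\frac1{12}u'''(x)w^3+O(w^4)$. Therefore $|\mathbb ER(p+w)|\le Ch^2(1+x^2)$.

The increment $e=u'(y)-u'(x)$ satisfies $|\mathbb Ee|\le|p|+Mh$ and $\mathbb Ee^2\le p^2+2h$, and $u'(y)^2-u'(x)^2=2u'(x)e+e^2$. Also $|\partial_w\lambda_i|\le C(w^2+h|x|+h|w|)$. Using the Gaussian Poincaré inequality for the variance, we obtain
$$|\mathbb E\lambda_i|\le Ch^2(1+x_i^2),\qquad\operatorname{Var}\lambda_i\le Ch^3(1+x_i^2). \tag{A.1}$$
Returning to $x\in\mathbb R^d$ and writing $\bar\lambda(x)=\mathbb E\lambda(x,Y)$, it follows that
$$1-a(x)\le\mathbb E\lambda_+\le\bar\lambda(x)_++C\sqrt{h^3(d+|x|^2)}. \tag{A.2}$$
Together, (A.1) and (A.2) prove the first assertion.

Now let $x\sim\pi$, and take expectations over $x$ as well. The variable $\lambda_i$ is the logarithm of the ratio between the joint density of $(x_i,y_i)$ and the same density with its arguments exchanged. Exchanging them on the event $\{\lambda_i<0\}$ and using (A.1), we get
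$$\mathbb E\lambda_i=\mathbb E\big[\lambda_i(1-e^{-\lambda_i});\,\lambda_i>0\big]\le\mathbb E\lambda_i^2\le Ch^3 .$$
Hence $\pi(\bar\lambda)\le Ch^3d\to0$.

Under $\pi$ the coordinates $x_i$ are independent and uniformly sub-Gaussian. By (A.1), $\bar\lambda$ is a sum of $d$ independent variables with sub-exponential norms at most $Ch^2$. Bernstein's inequality gives
$$\pi\big(\bar\lambda>\tfrac18\big)\le\exp\Big(-c\min\Big\{\frac1{h^4d},\frac1{h^2}\Big\}\Big).$$
The last term of (A.2) exceeds $\frac18$ only if $|x|^2\ge ch^{-3}$. Since $h^3d\to0$, this event has probability at most $e^{-c'h^{-3}}$. The second assertion follows. ∎
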